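# Minimax Residual Bootstrap Exploration for Stochastic Linear Bandit with Unknown Arm Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the stochastic linear bandit with $K$ arms in $\mathbb R^d$ when each arm has its own noise variance. For variances $\sigma_{(1)}^2\ge\dots\ge\sigma_{(K)}^2$ and a large horizon $n$, it is of order $\sqrt{n\Psi}$, where
$$\Psi=\sum_{i\le d}\sigma_{(i)}^2+d\max_{i>d}\sigma_{(i)}^2\min\{d,\log(ei/d)\}.$$
The upper and lower bounds match up to a universal constant for every variance profile. The upper bound is attained by `HetReBoot`, an algorithm that is not told the variances and calibrates its exploration from the residual bootstrap distribution. Its additive cost is $\tilde O(d\min\{d,\log K\})$, so most arms need never be pulled. The main tool is a single experimental design that is efficient for all variance profiles at once.

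## 1 Introduction

In a stochastic linear bandit, an agent repeatedly chooses an arm and receives a noisy reward whose mean is linear in the arm's feature vector. The amount of exploration an arm needs depends on its noise level. In applications this level differs between arms and is seldom known.

Wu, Wang, Li and Cheng (2022) proposed `LinReBoot`, which scales the exploration of each arm by that arm's residuals. Their main theorem states $\tilde O(d\sqrt n)$ regret, with an additive term linear in $K$. It requires a lower bound on the noise, an assumption on ridge shrinkage and two technical conditions. Their model allows unequal variances, but their bound gains nothing when most arms are quiet. Later work sharpened the rate, yet its worst-case guarantees still charge every direction at the largest variance. This leaves a basic question: **what is the optimal regret for a given collection of arm variances, and can residuals attain it when the variances are unknown?**

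**Contributions.** We answer both parts.

- We give an algorithm with expected regret $O(\sqrt{n\Psi})+\tilde O(d\min\{d,\log K\})$ for every arm set and every unknown variance profile. The leading term hides no logarithm. None of the extra conditions above is needed.
- We prove an $\Omega(\sqrt{n\Psi})$ lower bound for every $d$, $K$ and profile. It holds even for agents that know the variances.
- We construct a design that depends only on the features and costs at most $3\Psi$ under every profile.

Up to a constant, $\sqrt{n\Psi}$ is at most each of $\sigma_{(1)}d\sqrt n$, $\sigma_{(1)}\sqrt{dn\log K}$ and $(n\sum_k\sigma_k^2)^{1/2}$. It can be smaller than all three by a factor of order $d$ (Section 6).

**Related Works.** Residual bootstrap exploration was introduced for multi-armed bandits by Wang et al. (2020). For linear bandits with unit noise scale, the best worst-case rates are $O(\sqrt{dn\log K})$ for bounded rewards (Bubeck et al., 2012) and $O(d\sqrt n)$ (Wang, 2026). The latter is also attained by randomized sampling (arXiv:2612.40460).

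Kirschner and Krause (2018) introduced heteroscedastic linear bandits. The closest result to ours is due to Ezer, Peled-Cohen and Mansour (2026). In a parameter-noise model with unknown variances, they obtain $\tilde O(d^2+\sigma_{(1)}\sqrt{dn\log K})$ regret. Zhao et al. (2023) obtain $\tilde O(d(\sum_t\sigma_{I_t}^2)^{1/2}+d)$, where $I_t$ is the arm pulled in round $t$. That bound covers changing arm sets and can be smaller than ours on particular instances, but it is of order $\sigma_{(1)}d\sqrt n$ when the noisiest arm is optimal. UCB-V (Audibert et al., 2009) ignores the features and pays for all $K$ variances. Weltz et al. (2023) and Zhao et al. (2026) study identification and simple regret. We know of no earlier matching bounds for general profiles.

Several of our ingredients are borrowed.

- The outer loop is phased elimination (Lattimore and Szepesvári, 2020, Chapter 22). Lowering the confidence in later phases follows Audibert and Bubeck (2009), Auer and Ortner (2010) and Wang (2026).
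- Choosing sample sizes from a pilot goes back to Stein (1945). Ezer et al. (2026) combine it with a G-optimal design.
- Our design is a variant of the determinant maximization of Kiefer and Wolfowitz (1960) and Lewis (1978). We sparsify it by leverage sampling (Spielman and Srivastava, 2011).
- An index whose bonus is inversely proportional to the pull count appears in Liu et al. (2020).
- The lower bound takes products of small instances, as in Tajdini et al. (2025), and builds them from the vectors of DeVore (2007). A factor analogous to $\log(K/d)$ is known for bandits with expert advice (Kale, 2014).

**Notations.** We write $[K]=\{1,\dots,K\}$, $a_+=\max\{a,0\}$ and $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$. The expectation $\mathbb E_t$ conditions on everything up to and including the choice of arm in round $t$. The letter $C$ denotes a universal constant that may change between occurrences. The notation $\tilde O$ hides powers of $\log(nd)$.

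## 2 Stochastic Linear Bandit

**Action set.** There are $K\ge2$ arms with known features $x_1,\dots,x_K\in\mathbb R^d$, not necessarily distinct. Arm $k$ has mean $\mu_k=\langle x_k,\theta\rangle$, where $\theta$ is unknown. For $A\subseteq[K]$, put $\mu_A=\max_{k\in A}\mu_k$.

**Rewards and regret.** In round $t$ the agent pulls $I_t$ and observes $Y_t=\mu_{I_t}+\epsilon_t$. The horizon $n\ge2$ is known, and the regret is
$$R_n=\mathbb E\sum_{t=1}^n(\mu_{[K]}-\mu_{I_t}).$$

**Assumption 1 (Scale).** For known $B_0,L_2>0$, we have $|\mu_k|\le B_0$ for all $k$, and $\mathbb E_te^{\eta\epsilon_t}\le e^{L_2\eta^2}$ for all real $\eta$.

**Assumption 2 (Variance profile).** One of the following holds.

- (a) The rewards of arm $k$ are independent draws from an unknown law with unknown variance $\sigma_k^2$.
- (b) The noise may depend on the history, and $\mathbb E_t\epsilon_t^2\le\sigma_{I_t}^2$ for given numbers $\sigma_1,\dots,\sigma_K$.

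Case (a) is our main interest. Case (b) with $\sigma_k^2=2L_2$ follows from Assumption 1, so the conditionally sub-Gaussian model of Wu et al. is covered as well.

**Complexity of a profile.** Sort the variances in decreasing order, and put $\sigma_{(i)}=0$ for $i>K$. Define
$$\Psi_1=\sum_{i\le d}\sigma_{(i)}^2,\qquad \Psi_2=d\max_{i>d}\sigma_{(i)}^2\min\{d,\log(ei/d)\},\qquad\Psi=\Psi_1+\Psi_2 .$$
We also use
$$B=2\big(B_0+\sqrt{8L_2\log n}\big),\quad \kappa=\min\{d,\log(eK)\},\quad D=\lceil8d\log(2d)\rceil,\quad\Gamma=D(\kappa+\log n).$$

## 3 Residual Bootstrap Exploration

The algorithm divides all rewards, and any given $\sigma_k$, by $B$. It is built from a subroutine $\mathrm{Refine}(A,\alpha,u)$. The inputs are a nonempty set $A$ of active arms, an accuracy $\alpha\in\{1/2,1/4,\dots\}$ and an integer confidence level $u\ge2$. Within a call, $\gamma$ denotes the integer $u/\alpha$.

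### 3.1 Bootstrap Principle

A *pilot* of arm $k$ pulls it $m=2\lceil8\alpha^{-1}\log n\rceil$ times. It forms the residuals $e_i$ about the sample mean and their sum of squares $RSS$, and returns
$$w_k=\max\{\alpha,\ 4RSS/m\}.\tag{1}$$
Under Assumption 2(b), it returns $w_k=\max\{\alpha,\sigma_k^2\}$ without pulling.

With standard Gaussian weights $\omega_i$, the residual bootstrap perturbation $m^{-1}\sum_i\omega_ie_i$ has law $N(0,RSS/m^2)$. Rescale this law to a fresh sample of size $s$ with mean $\bar Y_{k,s}$, and inflate and floor its variance. This gives a bootstrapped mean $\tilde\mu_k\sim N(\bar Y_{k,s},2w_k/s)$. Our index is its exponential average:
$$U_k(s)=\frac1\gamma\log\mathbb E_\omega e^{\gamma\tilde\mu_k}=\bar Y_{k,s}+\frac{\gamma w_k}{s}.\tag{2}$$
Thus the bootstrap distribution enters in closed form, and no weights are drawn.

### 3.2 `HetReBoot` Algorithm

A call to $\mathrm{Refine}(A,\alpha,u)$ has four steps. Matrices act on the span of $\{x_k:k\in A\}$, whose dimension is $r\le d$. If $r=0$, Steps 1 and 2 just set $p_k=\tau_k=\tilde\tau_k=v_k=\hat\mu_k=0$ and $b_k=\kappa$.

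**1) Precision Design.** For $p\in[0,1]$, let $h(p)=\int_0^p\min\{\kappa,\log(e/s)\}\,ds$. Choose $(p_k)\in[0,1]^A$ to maximize the concave function
$$\log\det\Big(\sum_{k\in A}h(p_k)x_kx_k^\top\Big)-\sum_{k\in A}p_k.\tag{3}$$
Put
$$\tau_k=h(p_k),\qquad b_k=h'(p_k),\qquad V=\sum_k\tau_kx_kx_k^\top,\qquad v_k=x_k^\top V^{-1}x_k.$$
Draw $D$ indices independently with probabilities $\tau_kv_k/r$. Starting from $\tilde\tau=0$, add $2r/(Dv_k)$ to $\tilde\tau_k$ for each draw of $k$. Repeat this sampling from scratch until $\tilde V=\sum_k\tilde\tau_kx_kx_k^\top\succeq V$. This step makes no pulls.

**2) Data Fitting.** Run a pilot of each arm with $\tilde\tau_k>0$. Then pull each such arm
$$N_k=\big\lceil\gamma\max\{\kappa,\ \tilde\tau_kw_k/\alpha\}\big\rceil$$
more times, and let $\bar Y_k$ be the mean of these rewards. Set $\hat\theta=\tilde V^{-1}\sum_k\tilde\tau_kx_k\bar Y_k$, and $\hat\mu_k=\langle x_k,\hat\theta\rangle$ for all $k\in A$.

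**3) Bootstrap Race.** Let $S$ contain the $\min\{d,|A|\}$ arms of $A$ with the largest $\hat\mu_k$. Run a new pilot of each arm in $S$, and put $W=\sum_{k\in S}w_k$ and $N=\lceil\gamma W/\alpha\rceil$. Starting from empty samples, pull each arm of $S$ exactly $\gamma$ times. Then, for $N$ *index rounds*, pull the arm of $S$ with the largest index (2). Let $T$ be the smallest of the $N$ winning indices.

**4) Elimination.** Let $c$ be the arm pulled in a uniformly random index round. Return
$$A'=\{c\}\cup\{k\in A:\hat\mu_k\ge T-7\alpha\}.$$

> **Algorithm 1: `HetReBoot`.** Put $J=\lceil\log_2n\rceil$, $n_j=2^{J-j}$, $u_j=2j+2$, $\alpha_\ell=2^{-\ell}$ and $A_1=[K]$.
>
> In phase $\ell=1,2,\dots$, try $j=J,J-1,\dots,0$ in this order:
> 1. Run $\mathrm{Refine}(A_\ell,\alpha_\ell,u_j)$, and abandon the call as soon as it requests pull number $n_j+1$.
> 2. If the call finishes, let $A_{\ell+1}$ be its output and start the next phase.
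>
> Stop after $n$ pulls in total.

The doubling budgets select the confidence level, which could otherwise be tuned only with knowledge of $\Psi$.

**Remark 1.** `LinReBoot` itself can have linear regret under our assumptions. Take two orthonormal arms, one paying Bernoulli$(1/2)$ rewards and the other paying $1/4$ surely. If the first reward of the better arm is $0$, its index is $0$ until it is pulled again. Let $\lambda$ be the ridge parameter, $\sigma_\omega^2$ the variance of the Gaussian weights, and $\Phi$ the normal distribution function. The other index stays positive forever with probability $\prod_{s\ge1}\Phi(s^{3/2}/(\lambda\sigma_\omega))>0$. The noise lower bound of Wu et al. excludes this instance.

## 4 Optimism Design

We now name the errors made by one call to Refine.

**Sample Optimism.** Let $\xi_k=\hat\mu_k-\mu_k$. Call arm $k\in A$ *covered* if $b_k=\kappa$, and *exposed* otherwise. Let $\xi_\circ$ be the maximum of $0$ and the errors $\xi_k$ of the covered arms.

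Covered arms are accurate simultaneously. An exposed arm is badly overestimated with probability at most $p_k$, and $\sum_kp_k\le d$. We tolerate these mistakes because a union bound would cost a factor $\log d$ already for $d$ orthogonal arms. As a result, some bad arms survive, and $\max_k\hat\mu_k$ is not a safe threshold for elimination.

**Bootstrap Optimism.** The race supplies the threshold $T$ instead. Let $q_k$ count the index rounds won by arm $k$, and let $\bar\mu=N^{-1}\sum_{k\in S}q_k\mu_k$. We combine the two sources of error in
$$X=\max\{\mu_A-T,\ \mu_A-\bar\mu,\ \xi_\circ\}.$$

**Working conditions.** Lemma A.1 reduces the analysis to the following situation.

- (W1) $|\mu_k|\le1/2$, $|\epsilon_t|\le1$, $\mathbb E_t\epsilon_t=0$ and $\mathbb E_t\epsilon_t^2\le\sigma_{I_t}^2$.
- (W2) Each pilot returns $w_k\ge\max\{\alpha,\sigma_k^2\}$. Given the history before the pilot, $\|w_k\|_{L^2}\le5(\sigma_k^2+\alpha)$.

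Statements about a single call assume (W1) and (W2). They concern the call run to completion, and hold conditionally on the history before it.

## 5 Formal Results

### 5.1 Regret Bounds

**Theorem 5.1.** Under Assumptions 1 and 2, for all features and all $n\ge2$, `HetReBoot` satisfies
$$R_n\le C\sqrt{n\Psi}+CB\,\Gamma\log^3n .$$

*Proof.* See Appendix A.1.

**Theorem 5.2.** There is a universal $c_0>0$ with the following property. Fix $d\ge1$, $K\ge2$, a profile $(\sigma_k)$ and $n\ge\Psi$. There are features in the unit ball such that every algorithm has
$$R_n\ge c_0\sqrt{n\Psi}$$
for some $\theta$ with $\max_k|\mu_k|\le1$, when arm $k$ has $N(0,\sigma_k^2)$ noise. The algorithm may know the profile.

*Proof.* See Appendix A.2.

**Corollary 5.3.**

1. Fix a nonzero profile, Gaussian noise, $B_0=1$ and a known $L_2\ge\sigma_{(1)}^2/2$. Suppose $n\ge\Psi$ and $n\Psi\ge B^2\Gamma^2\log^6n$. Then the minimax regret for worst-case features is $\Theta(\sqrt{n\Psi})$, whether or not the profile is known.
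2. Under Assumption 1 alone, and for $K\ge d$, `HetReBoot` run with $\sigma_k^2=2L_2$ satisfies
$$R_n\le C\sqrt{L_2\,nd\min\{d,\log(eK/d)\}}+CB\,\Gamma\log^3n.$$

*Proof.* The first part combines the two theorems. The second evaluates $\Psi$ at the constant profile. ∎

### 5.2 Validate Precision Design

**Lemma 5.1.** The design has the following properties.

1. We have $\sum_kp_k\le d$, $\tau_k\le2$, $\sum_k\tau_k\le\kappa d$, $1\le b_k\le\kappa$ and $b_kv_k\le1$. Exposed arms satisfy $e^{-b_k}\le p_k$.
2. For every profile, $\sum_{k\in A}\tau_k\sigma_k^2\le3\Psi$.
3. The vector $\tilde\tau$ has at most $D$ nonzero entries, and $\mathbb E\tilde\tau_k\le4\tau_k$.

*Proof.* See Appendix A.3.

Estimating $\mu_k$ with variance $1/\tau_k$ takes about $\tau_k\sigma_k^2$ pulls. Part 2 therefore bounds the cost of the design, although (3) does not involve the variances.

### 5.3 Validate Sample Optimism

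**Lemma 5.2.** For every $z\ge0$:

1. $\mathbb P(\xi_k<-2\alpha-z)\le e^{-\gamma z}$ for every $k\in A$.
2. $\mathbb P(\xi_k>2\alpha+z)\le p_ke^{-\gamma z}$ for every exposed $k$.
3. $\mathbb P(\xi_\circ>4\alpha+2z)\le e^{-\gamma z}$.
4. $\mathbb P(\mu_A-\mu_S>6\alpha+3z)\le3e^{-\gamma z}$.

*Proof.* See Appendix A.4.

Part 4 says that the shortlist $S$ contains a nearly best active arm.

### 5.4 Validate Bootstrap Optimism

**Lemma 5.3.** Condition on the history through the pilots of Step 3. For every $z\ge0$,
$$\mathbb P(T<\mu_S-z)\le e^{-\gamma z},\qquad\mathbb P(T>\bar\mu+2\alpha+2z)\le2e^{-\gamma z}.$$
Moreover, there are random variables $H_k\ge0$ with $\mathbb EH_k\le w_k/\alpha$ such that
$$q_k(T-\mu_k-\alpha)\le H_k+\gamma w_k\qquad(k\in S).\tag{4}$$

*Proof.* See Appendix A.5.

Since $\bar\mu\le\mu_S$, the race locates $\mu_S$ without a union bound over $S$.

### 5.5 Validate Elimination

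**Lemma 5.4.** We have
$$\|X\|_{L^2}\le C\alpha,\qquad\mathbb E(X-14\alpha)_+\le21\alpha e^{-u},\qquad\mathbb E[\mu_A-\mu_{A'}]\le C\alpha e^{-u/2}.$$

*Proof.* See Appendix A.6.

## 6 Examples

The definition gives $\Psi\le2\sigma_{(1)}^2d\kappa$. Since $d\log(ei/d)\le i$, it also gives $\Psi\le2\sum_k\sigma_k^2$. These are the comparisons claimed in Section 1. The table shows the order of each rate, divided by $\sqrt n$, for $K=2^d$ and large $d$.

| Profile | $\sigma_{(1)}\sqrt{d\kappa}$ | $(\sum_k\sigma_k^2)^{1/2}$ | $\sqrt\Psi$ |
|---|---|---|---|
| All variances equal to $1$ | $d$ | $2^{d/2}$ | $d$ |
| $\sigma_{(i)}^2=1/\log(ei)$ | $d$ | $2^{d/2}/\sqrt d$ | $\sqrt d$ |
| $\sigma_{(i)}^2=1/i$ | $d$ | $\sqrt d$ | $\sqrt{\log d}$ |
| One variance $1$, the rest $d^{-2}$ | $d$ | $2^{d/2}/d$ | $1$ |

In each row, the leading term of Theorem 5.1 dominates at a horizon polynomial in $d$, long before every arm could be pulled once.

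## 7 Conclusion

The minimax regret of a linear bandit with arm-dependent noise is of order $\sqrt{n\Psi}$, and residuals suffice to attain it without knowledge of the variances. Optimality is proved for every profile and worst-case features. A particular feature set may be easier. We do not claim that the additive term is optimal, and we have not evaluated the algorithm empirically.

## A Proofs of Main Results

### A.1 Proof of Theorem 5.1

We list three lemmas, proved in Appendix B, and then give the main proof.

**Lemma A.1.** After division by $B$, the noise and the pilots can be modified so that (W1) and (W2) hold, no $\sigma_k$ increases, and the regret changes by at most $3$. Both conditions persist if the noise in a call is set to zero after a prescribed number of pulls.

For the analysis, let the modified algorithm run forever, and never abandon a call with $j=0$. Since $n_0\ge n$, the first $n$ rounds are unchanged. Complete each abandoned or unstarted call virtually, with zero noise and without affecting the real run. Every pair $(\ell,j)$ now has a complete call to which the single-call lemmas apply. Within a phase, these calls are ordered by decreasing $j$.

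Put
$$M(\alpha,u)=u\Big(\frac{\Psi}{\alpha^2}+\frac\Gamma\alpha\Big),\qquad\rho_k=\frac{\sigma_k^2}{\Psi}+\frac1d,$$
with $0/0=0$.

**Lemma A.2.** Let $\Lambda$ be the number of pulls in $\mathrm{Refine}(A,\alpha,u)$, and let $M=M(\alpha,u)$. Then $\mathbb E\Lambda\le CM$. For every integer $\nu\ge1$ and every $y\ge0$, the expected sum of $\mu_A-\mu_{I_t}$ over the first $\min\{\nu,\Lambda\}$ pulls is at most
$$C\min\{\nu,M\}(y+\alpha)+CM\sum_{k\in A}\rho_k(\mu_A-\mu_k-y)_+.$$

**Lemma A.3.** For each $\ell$ there is a random variable $g_\ell\ge0$, determined before phase $\ell$, with $\mathbb Eg_\ell\le C\alpha_\ell$ and
$$\mathbb E\sum_{k\in A_\ell}\rho_k(\mu_{A_\ell}-\mu_k-g_\ell-z)_+\le\alpha_\ell e^{-z/\alpha_\ell}\qquad(z\ge0).$$

**Main proof of Theorem 5.1.** A pull in phase $\ell$ has regret $(\mu_{[K]}-\mu_{A_\ell})+(\mu_{A_\ell}-\mu_{I_t})$. We bound the two parts in terms of $\chi_{\ell j}=M(\alpha_\ell,u_j)/n_j$, using $\min\{1,\chi\}\le2\log(1+\chi)$.

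**Step 1: Regret within the active set.** Call $(\ell,j)$ contributes at most $n_j$ of the first $n$ real pulls. Write $\chi=\chi_{\ell j}$. Apply Lemma A.2 with $\nu=n_j$ and $y=g_\ell+\alpha_\ell\log(1+\chi)$, and then Lemma A.3. The contribution of the call is at most
$$C\alpha_\ell n_j\Big[\min\{1,\chi\}\big(1+\log(1+\chi)\big)+\frac{\chi}{1+\chi}\Big]\le C\alpha_\ell n_j\log(1+\chi).$$

**Step 2: Loss of good arms.** The active sets are nested, so the other part totals at most $n\sum_\ell(\mu_{A_\ell}-\mu_{A_{\ell+1}})$.

Call $J$ has budget $1$ and is always abandoned. Call $j<J$ supplies $A_{\ell+1}$ only if call $j+1$ exceeds its budget. This event is determined before call $j$. By Lemma A.2 and Markov's inequality, its probability is at most $C\min\{1,\chi_{\ell,j+1}\}$. Lemma 5.4 and $ne^{-u_j/2}\le n_{j+1}$ now give
$$n\,\mathbb E[\mu_{A_\ell}-\mu_{A_{\ell+1}}]\le C\sum_{j=0}^{J-1}\alpha_\ell n_{j+1}\log(1+\chi_{\ell,j+1}).$$

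**Step 3: Summation.** Since $\log(1+a+b)\le\log(1+a)+\log(1+b)$ for $a,b\ge0$, the regret is at most
$$C\sum_{j=0}^J\sum_{\ell\ge1}\alpha_\ell n_j\Big[\log\Big(1+\frac{u_j\Psi}{n_j\alpha_\ell^2}\Big)+\log\Big(1+\frac{u_j\Gamma}{n_j\alpha_\ell}\Big)\Big].$$

For any $a\ge0$,
$$\sum_\ell\alpha_\ell\log(1+a^2/\alpha_\ell^2)\le\sum_{\alpha_\ell\ge a}\frac{a^2}{\alpha_\ell}+\sum_{\alpha_\ell<a}4\sqrt{a\alpha_\ell}\le16a.$$
The first logarithm thus contributes at most $C\sum_j\sqrt{n_ju_j\Psi}$. This is at most $C\sqrt{n\Psi}$, because $n_j\le2^{1-j}n$.

For the second logarithm, each term with $\ell\le J$ is at most $u_j\Gamma$. For $\ell>J$, the inequality $\log(1+a)\le\sqrt a$ bounds the term by $(2^{J-\ell}u_j\Gamma)^{1/2}$. The total is at most $C\sum_j(J+3)u_j\Gamma\le C\Gamma\log^3n$.

Finally, $\Psi$ is monotone and homogeneous in the variances. Adding the constant from Lemma A.1 and multiplying by $B$ proves the theorem. ∎

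### A.2 Proof of Theorem 5.2

Auxiliary notation in this proof is local. Label the arms so that $\sigma_k=\sigma_{(k)}$, and assume $\Psi>0$. It suffices to prove the bound separately with $\Psi_1$ and with $\Psi_2$ in place of $\Psi$.

**Step 1: The term $\Psi_1$.** Let $r$ count the indices $k\le\min\{d,K-1\}$ with $\sigma_k>0$. Then $\Psi'=\sum_{k\le r}\sigma_k^2\ge\Psi_1/2$. Give the first $r$ arms orthonormal features and all others the zero feature. Put
$$\Delta=\sqrt{\Psi'/(2n)}\le1,\qquad\theta^0=-\Delta\sum_{k\le r}x_k.$$

Under $\theta^0$, some arm $k\le r$ has at most $n\sigma_k^2/\Psi'$ expected pulls. Let $\theta^1=\theta^0+2\Delta x_k$. By Lemma C.4, the two histories have divergence $\mathrm{KL}(P_{\theta^0}\|P_{\theta^1})\le2n\Delta^2/\Psi'=1$.

Pulling $k$ more than $n/2$ times costs at least $n\Delta/2$ under $\theta^0$. Failing to do so costs at least as much under $\theta^1$. By Lemma C.4, the two regrets sum to at least $n\Delta/(4e)$, which is of order $\sqrt{n\Psi_1}$.

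**Step 2: Parameters for $\Psi_2$.** Assume $\Psi_2>0$, and let $i$ attain the maximum in its definition. Put $\sigma=\sigma_i$ and $\lambda=\min\{d,\log(ei/d)\}$. If $\lambda\le64$, then $\Psi_2\le64\Psi_1$ and Step 1 suffices. Otherwise $d>64$ and $\log(i/d)\ge\max\{63,\lambda/2\}$.

We find a power of two $q\ge8$ and positive integers $m,N$ with
$$8q^2\le N\le q^3,\qquad mq^2\le d,\qquad N^m\le i,\qquad G:=m^2q^2\log(N/q^2)\ge\frac{d\lambda}{128}.$$
Let $q_0\ge8$ be the largest power of two with $q_0^2\le d$, so that $q_0^2>d/4$.

- If $i\le d^6$, take $q=q_0$, $m=1$ and $N=\min\{i,q^3\}$. Since $q^3>d$, we have $N/q^2\ge\min\{i/d,q\}\ge\max\{8,(i/d)^{1/15}\}$. Hence $G\ge d\lambda/120$.
- If $i>d^6$, let $q\ge8$ be the smallest power of two with $3(d/q^2)\log q\le\log i$. The value $q_0$ qualifies, so $q^2\le d$. Take $m=\lfloor d/q^2\rfloor$ and $N=q^3$. Then $N^m\le i$ and $G\ge d^2\log q/(4q^2)$. For $q=8$ this is at least $d\lambda/128$. For $q>8$, minimality gives $12(d/q^2)\log q>\log i\ge\lambda$, so $G\ge d\lambda/48$.

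**Step 3: The instance.** Choose $N$ distinct polynomials of degree at most two over $\mathbb F_q$. Let $f_1,\dots,f_N\in\mathbb R^{q^2}$ be the indicator vectors of their graphs, divided by $\sqrt q$. These are unit vectors, and $0\le\langle f_j,f_k\rangle\le2/q$ for $j\ne k$.

Label the $N^m$ noisiest arms by $(k_1,\dots,k_m)\in[N]^m$. Give them the features $m^{-1/2}(f_{k_1},\dots,f_{k_m})$, padded with zeros. All other arms have zero features. Draw $(j_1,\dots,j_m)$ uniformly from $[N]^m$, and set
$$\theta=\sqrt m\,\Delta\,(f_{j_1},\dots,f_{j_m}),\qquad\Delta^2=\frac{\sigma^2\min\{G,d\lambda\}}{15nm^2}.$$

A labelled arm has mean $\Delta\sum_l\langle f_{k_l},f_{j_l}\rangle\in[0,m\Delta]$, and $m\Delta\le1$. The regret of any pull is a sum of $m$ nonnegative block terms. The term of block $l$ is at least $3\Delta/4$ unless the arm is labelled and has $k_l=j_l$.

**Step 4: One block.** Fix $l$ and all indices other than $j_l$. Let $P_j$ be the law of the history when $j_l=j$. Let $P_0$ be the law when block $l$ of $\theta$ is zero. Put $s=\lceil n/q^2\rceil$, and let $E_j$ be the event that at least $s$ pulls have $k_l=j$. At most $q^2$ of these events occur together, so
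$$\beta_0:=\frac1N\sum_jP_0(E_j)\le\frac{q^2}N .$$

Stop the history when the $s$-th arm with $k_l=j$ has been chosen, before its reward is seen, or else after round $n$. The stopped history determines $E_j$. In it, at most $s-1\le n/q^2$ rewards have means differing by $\Delta$ between $P_j$ and $P_0$. The other means differ by at most $2\Delta/q$. Every arm whose mean differs has variance at least $\sigma^2$. By Lemma C.4,
$$\mathrm{kl}\big(P_j(E_j),P_0(E_j)\big)\le\frac{5n\Delta^2}{2q^2\sigma^2}\le\frac16\log\frac N{q^2}.$$

Put $\beta=N^{-1}\sum_jP_j(E_j)$. By convexity, $\mathrm{kl}(\beta,\beta_0)$ obeys the same bound. Also $\mathrm{kl}(\beta,\beta_0)\ge\beta\log(N/q^2)-\log2$. Since $N/q^2\ge8$, we get $\beta\le1/6+1/3=1/2$.

Outside $E_j$, at least $63n/64$ pulls lose $3\Delta/4$ or more in block $l$. The average regret of each block is therefore at least $n\Delta/3$. Summing over blocks gives $nm\Delta/3\ge c_0\sqrt{n\Psi_2}$. ∎

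### A.3 Proof of Lemma 5.1

**Part 1.** The function $h$ is concave and continuously differentiable, with $1\le h'\le\kappa$ and $1\le h(1)\le2$. The objective (3) attains its maximum at a point where $V$ is invertible. Its partial derivative there is $b_kv_k-1$. Hence $b_kv_k\le1$ if $p_k<1$, and $b_kv_k\ge1$ if $p_k>0$.

If $p_k=1$, then $b_k=1\le\tau_k$, and $V\succeq\tau_kx_kx_k^\top$ gives $\tau_kv_k\le1$. So $b_kv_k\le1$ in every case.

Concavity gives $p_kb_k\le\tau_k$, and therefore
$$\sum_kp_k\le\sum_kp_kb_kv_k\le\sum_k\tau_kv_k=r\le d.$$
The bound on $\sum_k\tau_k$ follows from $h(p)\le\kappa p$. An exposed arm has $b_k=\log(e/p_k)$, so $e^{-b_k}\le p_k$.

**Part 2.** Label the arms by decreasing variance, and put $p_i=\tau_i=0$ outside $A$. The first $d$ arms contribute at most $2\Psi_1$. For $a\in(0,1]$,
$$h(a)-ah'(a)=\int_0^a\big(h'(s)-h'(a)\big)ds\le\int_0^a\log(a/s)\,ds=a.$$
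By concavity, $h(p)\le a+ph'(a)$.

For $i>d$, take $a=(d/i)^2$. Then $h'(a)\le2\min\{d,\log(ei/d)\}$. This minimum is at least $1$, so
$$\sigma_{(i)}^2\tau_i\le\frac{\Psi_2}{d}\Big(\frac{d^2}{i^2}+2p_i\Big).$$
Both $\sum_{i>d}d^2/i^2$ and $\sum_ip_i$ are at most $d$. These arms therefore contribute at most $3\Psi_2$.

**Part 3.** One round of sampling has $\mathbb E\tilde\tau_k=2\tau_k$. The matrix $V^{-1/2}\tilde VV^{-1/2}$ is $2r/D$ times a sum of $D$ independent rank-one projections, each with mean $I/r$. By Lemma C.2, the round is rejected with probability at most $re^{-D/(8r)}\le1/2$. Conditioning on acceptance at most doubles the expectation of $\tilde\tau_k$. ∎

### A.4 Proof of Lemma 5.2

Condition on $\tilde\tau$ and the pilots of Step 2. Let $x$ lie in the active span, with $b\,x^\top V^{-1}x\le1$ for some $b\in[1,\kappa]$. Then
$$\xi(x):=\langle x,\hat\theta-\theta\rangle=\sum_ka_k(\bar Y_k-\mu_k),\qquad a_k=\tilde\tau_kx^\top\tilde V^{-1}x_k,$$
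with sums taken over the support of $\tilde\tau$. We have
$$\sum_ka_k^2/\tilde\tau_k=x^\top\tilde V^{-1}x\le1/b.$$

In $\gamma b\,\xi(x)$, each noise variable of arm $k$ has a coefficient of magnitude at most $\gamma\sqrt{\kappa\tilde\tau_k}/N_k$. This is at most $1$, because $w_k\ge\alpha$ implies $N_k\ge\gamma\max\{\kappa,\tilde\tau_k\}$. Also $\sigma_k^2/N_k\le\alpha/(\gamma\tilde\tau_k)$. Lemma C.1 gives
$$\log\mathbb Ee^{\gamma b\xi(x)}\le\gamma^2b^2\sum_k\frac{a_k^2\sigma_k^2}{N_k}\le\gamma\alpha b=ub.$$
By Markov's inequality and $u\ge2$,
$$\mathbb P(\xi(x)>2\alpha+z)\le e^{-2b}e^{-\gamma z}.\tag{5}$$

Parts 1 and 2 follow from (5) and Lemma 5.1, with $x=\mp x_k$ and $b=b_k$.

For Part 3, suppose first that $\kappa=\log(eK)$. A union bound over the covered arms suffices, since $Ke^{-2\kappa}\le1$. If $\kappa=d$, note that the covered features lie in the ellipsoid $\{x:d\,x^\top V^{-1}x\le1\}$. Apply (5) to the net of Lemma C.3, and use $5^de^{-2d}\le1$.

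For Part 4, let $k_*$ be a best arm of $A$. Suppose that $\mu_A-\mu_S>6\alpha+3z$ and $\xi_{k_*}\ge-2\alpha-z$. Then $k_*\notin S$, so $|S|=d$. Each $k\in S$ has $\hat\mu_k\ge\hat\mu_{k_*}$, and hence $\xi_k>4\alpha+2z$.

So either the event in Part 3 occurs, or $d$ exposed arms have $\xi_k>2\alpha+z$. By Part 2 and Markov's inequality, the latter has probability at most $d^{-1}\sum_kp_ke^{-\gamma z}\le e^{-\gamma z}$. Adding the bounds of Parts 1 and 3 finishes the proof. ∎

### A.5 Proof of Lemma 5.3

Let $Z_{k,s}$ be the sum of the first $s$ noise variables of arm $k$ in the race. Then $U_k(s)=\mu_k+(Z_{k,s}+\gamma w_k)/s$. Below, $s$ ranges over the counts actually reached. By Lemma C.1, for $|\eta|\le1$ and $y\ge0$,
$$\mathbb P\big(\exists s:\ \eta Z_{k,s}-\eta^2w_ks\ge y\big)\le e^{-y}.\tag{6}$$

**Step 1: Lower tail.** Let $k$ be a best arm of $S$, and let $z>0$. If $T<\mu_S-z$, then $-Z_{k,s}>\gamma w_k+sz$ for some $s\ge\gamma$.

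- If $z\le w_k$, take $\eta=-z/w_k$. The expression in (6) then exceeds $\gamma z$.
- If $z>w_k$, take $\eta=-1$. It then exceeds $\gamma w_k+s(z-w_k)\ge\gamma z$.

In both cases the probability is at most $e^{-\gamma z}$.

**Step 2: Pull counts.** Put $H_k=\max_{s\ge0}(Z_{k,s}-\alpha s)$. Taking $\eta=\alpha/w_k$ in (6) gives $\mathbb P(\alpha H_k/w_k\ge y)\le e^{-y}$. Thus $\mathbb EH_k\le w_k/\alpha$ and $\mathbb Ee^{\alpha H_k/(2w_k)}\le2$.

If $q_k\ge1$, then arm $k$ wins its last index round with count $s=\gamma+q_k-1\ge q_k$. Hence
$$T\le U_k(s)\le\mu_k+\alpha+\frac{H_k+\gamma w_k}{q_k}.$$
This proves (4), which is trivial when $q_k=0$.

**Step 3: Upper tail.** Let $H=\sum_{k\in S}H_k$. Summing (4) and using $N\ge\gamma W/\alpha$ gives $T-\bar\mu\le2\alpha+H/N$. By convexity,
$$\mathbb Ee^{\alpha H/(2W)}\le\sum_{k\in S}\frac{w_k}W\,\mathbb Ee^{\alpha H_k/(2w_k)}\le2.$$
The event $H/N>2z$ implies $\alpha H/(2W)>\gamma z$, so it has probability at most $2e^{-\gamma z}$. ∎

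### A.6 Proof of Lemma 5.4

Combine Parts 3 and 4 of Lemma 5.2 with both tails in Lemma 5.3. This gives
$$\mathbb P(X>8\alpha+6z)\le7e^{-\gamma z}.$$
Integrating, and using $1/\gamma\le\alpha/2$, proves the first two claims.

Let $k_*$ be a best arm of $A$, and let $E=\{\hat\mu_{k_*}<T-7\alpha\}$. On $E$, either $\xi_{k_*}<-3\alpha$ or $T>\mu_A+4\alpha$. Taking $z=\alpha$ in Lemmas 5.2 and 5.3 gives $\mathbb P(E)\le3e^{-u}$.

Since $c\in A'$, we have $\mu_A-\mu_{A'}\le(\mu_A-\mu_c)\mathbf 1_E$. Average over the draw of $c$ and apply Cauchy–Schwarz:
$$\mathbb E[\mu_A-\mu_{A'}]\le\mathbb E[X\mathbf 1_E]\le C\alpha e^{-u/2}.\qquad∎$$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

**Step 1: Bounded noise.** Enlarge the probability space so that $\epsilon_t$ is its conditional quantile function evaluated at a fresh uniform variable $\zeta_t$. On each of the events $\{\zeta_t<n^{-2}\}$ and $\{\zeta_t>1-n^{-2}\}$, replace $\epsilon_t$ by its conditional mean on that event. The new noise has conditional mean zero and no larger conditional variance.

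Let $a$ be the upper tail mean. Jensen's inequality gives $n^{-2}e^{\eta a}\le e^{L_2\eta^2}$ for all $\eta>0$, so $a\le\sqrt{8L_2\log n}$. The lower tail is handled in the same way, and all unchanged values lie between the two tail means. After division by $B$, the new rewards lie in $[-1/2,1/2]$.

In case (a), use the new laws throughout, and let $\sigma_k^2$ denote their variances. In case (b), keep the given bounds, and use zero noise after the first replacement. Then (W1) holds. The old and new runs agree for $n$ rounds with probability at least $1-2/n$.

**Step 2: Pilots.** In case (b), (W2) already holds. In case (a), replace the output (1) by its maximum with $\sigma_k^2$. This can matter only if $\sigma_k^2>\alpha$.

Pairing the pilot rewards gives
$$2RSS\ge\sum_{i\le m/2}(Y_{2i}-Y_{2i-1})^2.$$
The summands are independent, lie in $[0,1]$, and have mean $2\sigma_k^2$. For $\sigma_k^2>\alpha$, Lemma C.2 yields
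$$\mathbb P(4RSS/m\le\sigma_k^2)\le e^{-m\sigma_k^2/8}\le n^{-2}.$$
At most $n$ pilots start in the first $n$ rounds. The replacement therefore changes the run with probability at most $1/n$. All gaps are at most $1$, so the two modifications change the regret by at most $3$.

Finally, $RSS\le\sum_i\epsilon_i^2$ and $1/m\le\alpha$. Hence
$$\mathbb E\Big(\frac1m\sum_i\epsilon_i^2\Big)^2\le\sigma_k^4+\frac{\sigma_k^2}m\le(\sigma_k^2+\alpha)^2.$$
Since $w_k\le\alpha+\sigma_k^2+4RSS/m$, condition (W2) follows. Setting later noise to zero preserves (W1) and can only decrease $\sum_i\epsilon_i^2$. ∎

### B.2 Proof of Lemma A.2

**Step 1: Expected pulls.** Let $Q_k$ be the number of pulls of $k$ outside the index rounds. If $k\in S$, add $(H_k+\gamma w_k)/\alpha$ to $Q_k$, with $w_k$ from Step 3 of Refine.

A pilot takes at most $C\gamma\log n$ pulls. In the fitting step, $\mathbb E[\tilde\tau_kw_k]\le20\tau_k(\sigma_k^2+\alpha)$ by Lemma 5.1 and (W2). Given $S$, the added term has mean at most $10\gamma(\sigma_k^2/\alpha+1)$. Writing $\pi_k=\mathbb P(\tilde\tau_k>0)$ and $\pi_k'=\mathbb P(k\in S)$, we obtain
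$$\mathbb EQ_k\le C\gamma\Big[(\tau_k+\pi_k')\frac{\sigma_k^2}\alpha+\tau_k+(\kappa+\log n)(\pi_k+\pi_k')\Big].$$
We have $\sum_k\pi_k\le D$, $\sum_k\pi_k'\le d$ and $\sum_k\pi_k'\sigma_k^2\le\Psi_1$. With Lemma 5.1, this gives
$$\mathbb EQ_k\le CM\rho_k,\qquad\sum_k\mathbb EQ_k\le CM.\tag{7}$$

By (W2) and Minkowski's inequality, applied conditionally on $S$,
$$\|N\|_{L^2}\le1+5\gamma(\Psi/\alpha+d)\le CM.$$
Since $\Lambda\le N+\sum_kQ_k$, we conclude that $\mathbb E\Lambda\le CM$.

**Step 2: Regret.** Put $\delta_k=\mu_A-\mu_k$. First consider index rounds whose arm has $\delta_k\le X+2\alpha$. Among the first $\nu$ pulls, they cost at most $\min\{\nu,N\}(X+2\alpha)$. By Cauchy–Schwarz and Lemma 5.4, the mean of this cost is at most $C\alpha\min\{\nu,M\}$.

If $k\in S$ and $\delta_k>X+2\alpha$, then $T-\mu_k-\alpha>\alpha$. So (4) gives $q_k\le(H_k+\gamma w_k)/\alpha$. The remaining pulls therefore include each arm $k$ at most $Q_k$ times, and they number at most $\min\{\nu,\Lambda\}$. Their cost is at most
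$$y\min\{\nu,\Lambda\}+\sum_kQ_k(\delta_k-y)_+.$$
Take expectations and use (7). ∎

### B.3 Proof of Lemma A.3

For $\ell=1$, take $g_1=1$.

To define $g_{\ell+1}$, condition on the history before phase $\ell$, and write $A=A_\ell$ and $\alpha=\alpha_\ell$. A superscript $(j)$ refers to call $j$. Let $j^*$ be the call that supplies $A_{\ell+1}$, and let $c$ be the arm drawn in its Step 4. Define
$$g_{\ell+1}=(\mu_A-\mu_c)+2X^{(j^*)}+10\alpha.$$

**Step 1: The mean.** Drawing $c$ takes no pull, so $j^*$ is determined before that draw. Hence $\mathbb E[\mu_A-\mu_c]\le\mathbb EX^{(j^*)}$. By Lemma 5.4,
$$\mathbb EX^{(j^*)}\le14\alpha+\sum_j\mathbb E(X^{(j)}-14\alpha)_+\le C\alpha.$$
Thus $\mathbb Eg_{\ell+1}\le C\alpha_{\ell+1}$.

**Step 2: The surviving arms.** The arm $c$ satisfies $\mu_A-\mu_c\le g_{\ell+1}$. For any other $k\in A_{\ell+1}$, the elimination rule gives
$$\mu_A-\mu_k\le X^{(j^*)}+7\alpha+\xi_k^{(j^*)}.$$
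If $k$ is covered, the right side is at most $g_{\ell+1}$. If $k$ is exposed, it is at most $g_{\ell+1}+\xi_k^{(j^*)}-3\alpha$. Since $\mu_{A_{\ell+1}}\le\mu_A$, the sum in the lemma is at most
$$\sum_j\sum_{k\text{ exposed}}\rho_k\big(\xi_k^{(j)}-3\alpha-z\big)_+.$$

Put $\gamma_j=u_j/\alpha\ge1/\alpha_{\ell+1}$. Integrating Part 2 of Lemma 5.2 gives
$$\mathbb E\big(\xi_k^{(j)}-3\alpha-z\big)_+\le\frac{p_k}{\gamma_j}e^{-u_j-\gamma_jz}\le p_ke^{-u_j}\alpha_{\ell+1}e^{-z/\alpha_{\ell+1}}.$$
Because $0\le p_k\le1$ and $\sum_kp_k\le d$, we have $\sum_kp_k\sigma_k^2\le\Psi_1$. Hence $\sum_kp_k\rho_k\le2$. Since $\sum_je^{-u_j}<1/2$, the claim follows. ∎

## C Supporting Lemmas

**Lemma C.1 (Exponential bounds).** Under (W1), $\mathbb E_te^{\eta\epsilon_t}\le\exp(\eta^2\sigma_{I_t}^2)$ for $|\eta|\le1$. This follows from $e^a\le1+a+a^2$ for $|a|\le1$. By Ville's inequality, a nonnegative supermartingale starting at $1$ ever reaches $e^y$ with probability at most $e^{-y}$.

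**Lemma C.2 (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1).** Let $Z_i$ be independent symmetric $r\times r$ matrices with $0\preceq Z_i\preceq I$, and let $a=\lambda_{\min}(\sum_i\mathbb EZ_i)$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iZ_i\Big)\le a/2\Big)\le re^{-a/8}.$$

**Lemma C.3 (Nets; Vershynin, 2018, Corollary 4.2.13).** A centered ellipsoid of dimension $r$ contains a $1/2$-net, in its own norm, with at most $5^r$ points. Consequently, the maximum of a linear function on the ellipsoid is at most twice its maximum on the net.

**Lemma C.4 (Information inequalities; Lattimore and Szepesvári, 2020, Chapters 14 and 15).** Run one policy in two bandits up to a bounded stopping time, and let $P,Q$ be the laws of the history. Then $\mathrm{KL}(P\|Q)$ is the $P$-expected sum of the divergences between the laws of the observed rewards. For every event $E$,
$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad\mathrm{kl}(P(E),Q(E))\le\mathrm{KL}(P\|Q).$$
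Here $\mathrm{kl}$ is the divergence between Bernoulli laws. It is jointly convex and satisfies $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$.
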